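# A Sharp Degeneracy Threshold for Oblique Rayleigh–Ritz on Filtered Gaussian Subspaces of Pseudo-hermitian Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-hermitian variant of the ChASE eigensolver uses an oblique Rayleigh–Ritz step that requires the projected metric $Q^*SQ$ to be invertible. To protect this step, the random starting vectors are drawn $S$-positive. We determine how much filtering this protection survives. We consider definite Hamiltonians with boundedly conditioned eigenvectors, a large complex Gaussian starting block, a filter common to all columns, and exact arithmetic without locking. The mean $S$-positivity $\phi$ of the start must be compared with the normalized Frobenius norm $\psi$ of an explicit function of the Hamiltonian. If $\phi$ exceeds $\psi$ by a fixed margin, $Q^*SQ$ is well conditioned with high probability, whatever the dynamic range of the filter. If $\psi$ exceeds $\phi$ by a fixed margin, and the transition region of the filter holds a fixed fraction of the spectrum, the eigenvalues of $Q^*SQ$ have positive density at zero. Both statements cover adaptively chosen filters of moderate degree. An exactly solvable family shows that an arbitrarily weak coupling block can trigger the transition.

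**Keywords.** Pseudo-hermitian solver, Bethe–Salpeter equation, Chebyshev filter, Oblique Rayleigh–Ritz, Spurious Ritz values, Phase transition

## 1. Introduction

Exciton energies are computed from the Bethe–Salpeter equation as eigenvalues of a Hamiltonian of size $n=2m$,

$$
H:=\begin{bmatrix}A&B\\-\bar B&-\bar A\end{bmatrix}\quad\text{with}\quad A=A^*,\quad B=B^T .
$$

Its two symmetries, $SH=H^*S$ and $K\bar HK=-H$, involve the matrices

$$
S:=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad K:=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
$$

We assume throughout that $H$ is definite, that is, $SH\succ0$.

Di Napoli, Richefort and Wu [1] extended the Chebyshev Accelerated Subspace iteration Eigensolver (ChASE) to such matrices. They filter a random block with a polynomial in $H^2$, orthonormalize it into $Q\in\mathbb C^{n\times k}$, and project with the dual basis $Q_{\mathcal L}:=SQ(Q^*SQ)^{-1}$. To keep $S$-neutral directions out of the search space, they scale the lower half of each starting vector by $\gamma=10^{-3}$.

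This precaution concerns only the initial subspace. The filter is even in $H$, so it amplifies $S$-negative eigenvectors as much as their $S$-positive partners. We therefore ask: *how much filtering can an $S$-positive start withstand before $Q^*SQ$ degenerates?*

### 1.1. State-of-the-art

The error bound and the Ritz value enclosure of [1, Section 5.2] both contain $\|(Q^*SQ)^{-1}\|_2$. That paper reports no singular case in practice, but gives no estimate of this norm, and its value of $\gamma$ is empirical. Shan and Shao [2] meet the same risk in a structured LOBPCG method and change the inner product when it materializes. N. Shao [3] avoids failures of Rayleigh–Ritz, including those due to neutral vectors, by randomizing the extraction. These remedies do not predict when the degeneracy occurs.

For an unfiltered, Haar distributed $Q$, Shah [4, Proposition 3.3] proves a tail bound that gives $\sigma_{\min}(Q^*SQ)\gtrsim 1/(nk^3)$ with constant probability. For filtered Gaussian subspaces and a *definite* inner product, Dereziński, Liang, Liao and Mahoney [5] approximate the mean orthogonal projector by a resolvent; see also [6]. Our matrix $P$ below is the pseudo-hermitian analogue of their expression. An orthogonal projector has norm one, so the degeneracy studied here has no counterpart there.

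The closing of a spectral gap under random perturbation is classical [7]. Our probabilistic input is the comparison theory of Bandeira, Boedihardjo and van Handel [8], together with a Fock space factorization in the manner of Lehner [9]. The new observation is that, for the start used in [1], the resulting matrix equation has a closed-form solution for every definite $H$ and every filter. We show that the stability of this solution decides the matter in both directions.

Section 2 defines the two numbers $\phi$ and $\psi$ to be compared, and Section 3 relates them to the coupling block. Section 4 reduces $Q^*SQ$ to a Gaussian matrix. Section 5 proves that the threshold is $\phi=\psi$ for large $k$, bounded eigenvector conditioning and a transition region of positive relative width (Theorem 5.4). It also computes the limiting norm of the dual basis. Section 6 finds the critical number of iterations for a family of test problems.

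## 2. The search space of ChASE

Let $k:=2\,\texttt{nevex}<n$ and $0\le\gamma\le1$. The start of [1, Section 4.6] is

$$
W:=[W_+,K\overline{W}_+],\qquad W_+:=\begin{bmatrix}\Omega_1\\ \gamma\Omega_2\end{bmatrix},
$$

where we take $\Omega_1,\Omega_2\in\mathbb C^{m\times k/2}$ with independent standard complex Gaussian entries. The mean $S$-positivity of a column $w$ of $W_+$ is

$$
\phi:=\frac{\mathbb E\,w^*Sw}{\mathbb E\,w^*w}=\frac{1-\gamma^2}{1+\gamma^2}.
$$

We work in exact arithmetic, without locking, and apply the same polynomial to all columns. Orthonormalization and Rayleigh–Ritz then only change the basis. At any iteration, $Q$ is an orthonormal basis of the range of $p(H^2)W$, where $p$ is the product of the polynomials applied so far. Since ChASE updates its spectral bounds from Ritz values, $p$ may depend on $W$.

We call a real polynomial $p$ a *filter* if $\operatorname{rank}p(H^2)>k$. Its scale does not affect the range, and we fix it by requiring

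$$
P:=p(H^2)^2\big(I+p(H^2)^2\big)^{-1},\qquad \operatorname{tr}P=k .
$$

The eigenvalues of $P$ lie in $[0,1)$, and we call $P$ the *soft projector*. Set

$$
\psi:=\frac{\|P\|_F}{\sqrt k},\qquad \omega:=\frac{\operatorname{tr}(P-P^2)}{k}\in(0,1).
$$

The *width* $\omega$ measures the number of eigenvalues of $P$ that are close to neither $0$ nor $1$, relative to $k$.

The Ritz values are the eigenvalues of the pencil $(Q^*SHQ,\,Q^*SQ)$, possibly infinite. We call one *spurious* if its modulus exceeds $\|H\|_2$.

## 3. Properties of the soft projector

By [10, Theorem 3], a definite Hamiltonian can be written as

$$
H=V\Lambda V^{-1},\qquad V^*SV=S,\qquad K\bar VK=V,
$$

with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m,-\lambda_1,\dots,-\lambda_m)$ and $\lambda_j>0$. Put $\kappa:=\|V\|_2^2=\operatorname{cond}(V)$ and $\Xi:=(V^*V)^{-1}$. Then

$$
S\Xi S=\Xi^{-1},\qquad \kappa^{-1}I\preceq\Xi\preceq\kappa I .
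$$

In the eigenbasis, the filter is described by

$$
\Delta:=(I+p(\Lambda^2)^2)^{-1/2},\quad \Sigma:=p(\Lambda^2)\Delta,\quad \Theta:=\Sigma^2=I-\Delta^2,\quad \Gamma:=\Sigma\Xi\Sigma .
$$

Thus $P=V\Theta V^{-1}$. We denote the diagonal entries of $\Theta$ by $q_j$.

Traces and Frobenius norms are normalized by $k$:

$$
\langle N\rangle:=\operatorname{tr}N/k,\qquad |N|_F:=\|N\|_F/\sqrt k .
$$

Hence $\langle\Theta\rangle=1$ and $|\Theta|_F^2=1-\omega$. For real diagonal $D$,

$$
\langle \Xi D\,\Xi^{-1}D\rangle=|VDV^{-1}|_F^2. \tag{3.1}
$$

A matrix is *even* if $K\bar NK=N$ and *odd* if $K\bar NK=-N$. The matrices $\Xi,\Delta,\Sigma,\Theta,\Gamma$ are even and $S$ is odd. An odd matrix has imaginary trace, so $\langle NN'\rangle=0$ for hermitian $N,N'$ of opposite parity.

The first theorem relates $\psi$ to the relative coupling $\beta:=\|A^{-1/2}B\bar A^{-1/2}\|_2$, which is below one by definiteness. The bound on $\kappa$ is known [11].

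**Theorem 3.1.** *Let $P_{12}$ be the upper right block of $P$. Then*

$$
\psi^2=1-\omega+\frac4k\|P_{12}\|_F^2\le\frac{1-\omega}{1-\beta^2},\qquad \kappa^2\le\frac{1+\beta}{1-\beta}.
$$

*Proof.* Since $SP$ is hermitian, the diagonal blocks of $P$ are hermitian and $P_{21}=-P_{12}^*$. Therefore $\|P\|_F^2=\operatorname{tr}P^2+4\|P_{12}\|_F^2$, which is the equality.

Next, $(VV^*)SH(VV^*)=HS$. Both $SH$ and $HS$ lie between $(1-\beta)\operatorname{diag}(A,\bar A)$ and $(1+\beta)\operatorname{diag}(A,\bar A)$. Testing on a dominant eigenvector of $VV^*$ bounds $\kappa$.

Finally, let $s:=(\kappa+\kappa^{-1})/2$. Then $s^2\le(1-\beta^2)^{-1}$ and $\Xi^{-1}\preceq2sI-\Xi$. By (3.1),

$$
\psi^2\le\langle\Theta\Xi\Theta(2sI-\Xi)\rangle=s^2\langle\Theta^2\rangle-|\Sigma(\Xi-sI)\Sigma|_F^2\le s^2(1-\omega).\qquad\square
$$

The width can be bounded below using only the slope of the filter near the boundary of the search space.

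**Lemma 3.2.** *Let $p_1\ge\dots\ge p_m$ be the numbers $|p(\lambda_j^2)|$ in decreasing order, and let $l:=k/2$. For $1\le s\le\min(l,m-l)$,*

$$
\omega\ge\frac sl\cdot\frac{p_{l+s}}{p_{l+s}+p_{l-s+1}} .
$$

*Proof.* Order $q_1,\dots,q_m$ accordingly. The normalization gives $e:=\sum_{j\le l}(1-q_j)=\sum_{l<j\le m}q_j$, and

$$
l\omega\ge q_le+(1-q_{l+1})e\ge e\ge s\max(1-q_{l-s+1},\,q_{l+s}).
$$

The two numbers in the maximum equal $o/(1+o)$ for $o=p_{l-s+1}^{-2}$ and $o=p_{l+s}^2$. The larger value of $o$ is at least the geometric mean $p_{l+s}/p_{l-s+1}$. $\square$

## 4. Reducing the projected metric to a Gaussian matrix

The filtered block can be arbitrarily ill conditioned, so we avoid its Gram matrix. Instead we use

$$
T:=\sqrt{\tfrac{2}{k(1+\gamma^2)}}\;\Sigma V^{-1}W,\qquad
L_S:=\begin{bmatrix}\Delta^2S&T\\T^*&0\end{bmatrix},\qquad
L_I:=\begin{bmatrix}\Delta^2&T\\T^*&0\end{bmatrix}.
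$$

The filter enters these matrices only through the contractions $\Delta$ and $\Sigma$. If either matrix is invertible, then $T$ and $p(H^2)W$ have rank $k$.

### 4.1. Linearization

Let $\varsigma_1\le\dots\le\varsigma_k\le1$ be the singular values of $Q^*SQ$, and $\ell_1\le\ell_2\le\cdots$ those of $L_S$. The next lemma shows that the small ones are comparable.

**Lemma 4.1.** *Suppose that $T$ has rank $k$.*

1. *We have $\varsigma_1\ge\ell_1/\kappa$.*
2. *If $\varsigma_j<1/2$, then $\ell_j\le2\kappa\varsigma_j$.*
3. *If $\rho\ge\max(1,\|L_I^{-1}\|_2)$ and $11\kappa\rho^2\ell_j<1$, then $j\le k$ and $\varsigma_j\le11\kappa\rho^2\ell_j$.*

*Proof.* The range of $Q$ is that of $V\Delta^{-1}T$. By perturbing $T$ and using continuity, we may assume that $L_S$, and hence $Q^*SQ$, is invertible.

The oblique projector $\Pi:=QQ_{\mathcal L}^*$ has singular values $\pi_j=1/\varsigma_j$ for $j\le k$. Put $\pi_j=0$ for $j>k$. Block inversion gives

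$$
I-V^{-1}\Pi V=S\Delta[L_S^{-1}]_{11}\Delta. \tag{4.1}
$$

A nontrivial projector satisfies $\|\Pi\|_2=\|I-\Pi\|_2$ [12], which proves the first claim. Equation (4.1) also gives $\pi_j\le1+\kappa/\ell_j$, which proves the second.

For the third, put $D:=L_I-L_S=\Delta(I-S)\Delta\oplus0$. The identity

$$
L_S^{-1}=L_I^{-1}+L_I^{-1}DL_I^{-1}+L_I^{-1}DL_S^{-1}DL_I^{-1}
$$

and (4.1) yield $1/\ell_j\le\rho+2\rho^2+4\rho^2(1+\kappa\pi_j)$. The hypothesis excludes $\pi_j=0$. Hence $\pi_j\ge1$ and $1/\ell_j\le11\kappa\rho^2\pi_j$. $\square$

### 4.2. The free model

Let $X=X_0+\sum_{j\ge1}\xi_jX_j$ have size $n'\ge2$, with hermitian $X_j$ and independent standard real Gaussians $\xi_j$. Define

$$
\mathcal S(M):=\sum_{j\ge1}X_jMX_j,\qquad \sigma^2:=\|\mathcal S(I)\|_2,\qquad v:=\max_{\|\xi\|_2=1}\Big\|\sum_{j\ge1}\xi_jX_j\Big\|_F .
$$

Let $c_j$ be the creation operators on the full Fock space with vacuum $e_0$, so that $c_i^*c_j=\delta_{ij}$ and $c_j^*e_0=0$. Put

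$$
\mathcal C:=\sum_{j\ge1}X_j\otimes c_j,\qquad X^{\rm free}:=X_0+\mathcal C+\mathcal C^*,
$$

where a matrix $M$ is identified with $M\otimes1$. Then $\mathcal C^*M\mathcal C=\mathcal S(M)$ and $\|\mathcal C\|=\sigma$. Write $\mathbb E_0$ for compression to $\mathbb C^{n'}\otimes e_0$.

We use three published results. Throughout, $C$ denotes absolute constants.

- **(F1)** [8, Theorem 2.1]. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}\log^{3/4}n'+vt)$ of the spectrum of $X^{\rm free}$.
- **(F2)** [8, Theorem 2.8]. For $\eta>0$, we have $\|\mathbb E(X-\mathrm i\eta)^{-1}-\mathbb E_0(X^{\rm free}-\mathrm i\eta)^{-1}\|_2\le v^2\sigma^2\eta^{-5}$.
- **(F3)** [9, 13]. The matrix $M(\eta):=\mathbb E_0(X^{\rm free}-\mathrm i\eta)^{-1}$ is the unique solution of $M^{-1}+\mathcal S(M)=X_0-\mathrm i\eta$ with $\operatorname{Im}M\succ0$.

The matrices $L_S$ and $L_I$ share the same map $\mathcal S$. The columns in the two halves of $T$ have covariances $(\Gamma\pm\phi\Theta S)/k$. The halves are conjugate up to $K$, and by circular symmetry this correlation does not contribute to $\mathcal S$ on the block diagonal matrices below. With $S_k,K_k$ denoting the $k\times k$ versions of $S,K$, we obtain

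$$
\mathcal S\big(N\oplus(uI+u'S_k)\big)=(u\Gamma+u'\phi\Theta S)\oplus\big(\langle\Gamma N\rangle I+\phi\langle\Theta SN\rangle S_k\big). \tag{4.2}
$$

In particular $\sigma^2\le\kappa$. From $2\|T\|_F^2\le8\kappa\|W_+\|_F^2/k$ we also get $v^2\le4\kappa/k$.

For $X=L_S$, the equation in (F3) and the sign of $\operatorname{Im}M$ are preserved by two operations. One is conjugation by $I\oplus U\oplus\bar U$ with $U$ unitary of size $k/2$, which preserves the law of $L_S$. The other is $M\mapsto-\mathcal K\bar M\mathcal K$ with $\mathcal K:=K\oplus(-K_k)$, because $\mathcal K\bar L_S\mathcal K=-L_S$. Uniqueness therefore gives

$$
M(\eta)=R\oplus(\mathrm ibI-aS_k),\qquad R\text{ odd},\quad a\in\mathbb R,\quad b=b(\eta)>0. \tag{4.3}
$$

The empirical counterpart of $b$ is $\hat b(\eta):=\frac1k\operatorname{Im}\operatorname{tr}[(L_S-\mathrm i\eta)^{-1}]_{22}$.

### 4.3. Adaptively chosen filters

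Because $p$ may depend on $W$, the comparison must hold for all filters at once. For a degree bound $d$, put

$$
\varepsilon_*:=\Big(\frac{\log^3n+d\log n}{k}\Big)^{1/4}.
$$

**Lemma 4.2.** *Let $\varepsilon_*\le1$. With probability at least $1-2/n$, the following hold for all filters of degree at most $d$.*

1. *Every eigenvalue of $L_S$ or $L_I$ is within $C\sqrt\kappa\,\varepsilon_*$ of the spectrum of the corresponding free model.*
2. *For all $\eta=2^{-j}\in[k^{-1/5},1]$, we have $|\hat b(\eta)-b(\eta)|\le C\kappa^2(k\eta^5)^{-1/2}$.*

*For a single filter fixed in advance, one may take $d=0$ in $\varepsilon_*$, whatever its degree.*

*Proof.* Classify the normalized filters by the signs of $\Sigma_{jj}-s/n^2$, for $j\le m$ and integers $|s|<n^2$. Since $\Sigma_{jj}$ is an increasing function of $p(\lambda_j^2)$, these are the signs of at most $n^3$ affine functions of the $d+1$ coefficients. There are at most $(2n^3+1)^{d+1}$ classes. Within a class, $\Sigma$ varies by at most $n^{-2}$.

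Choose one filter from each class and take $t^2=C(d+1)\log n\le Ck\varepsilon_*^4$. For these filters, (F1) gives the first claim. The function $\hat b(\eta)$ is Lipschitz in $\xi$ with constant $2\sqrt\kappa/(k\eta^2)$, so Gaussian concentration and (F2) give the second. By a union bound, the total failure probability is at most $1/n$.

Write $T=\Sigma T_0$. Since $\mathbb E\|T_0\|_F^2=\operatorname{tr}\Xi\le\kappa n$, we have $\|T_0\|_2\le\sqrt\kappa\,n$ except with probability $1/n$. On this event, $L_S$ and $L_I$ vary by at most $C\sqrt\kappa/n$ within a class. So do their free models, by the identity $\|\mathcal C\|=\sigma$ applied to the difference. Both claims absorb this error. For a single filter no classes are needed. $\square$

## 5. Sharp threshold for the Oblique Rayleigh–Ritz

We first analyze the free model on each side of $\phi=\psi$, and then return to $Q^*SQ$.

### 5.1. A gap when $\phi>\psi$

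A hermitian solution of the equation in (F3) at $\eta=0$ factorizes the free model. A single scalar controls the inversion of the factors.

**Lemma 5.1.** *Let $X$ be $L_S$ or $L_I$. Suppose that a hermitian matrix $M=R\oplus M_2$ satisfies $M^{-1}+\mathcal S(M)=X_0$, where $R$ is even or odd and $M_2^2=g^2I$ with $g>0$. If $\chi:=g^2\langle\Gamma R\Gamma R\rangle<1$, then*

$$
\|(X^{\rm free})^{-1}\|\le\frac{9\kappa^2\mu^3}{(1-\sqrt\chi)^2},\qquad \mu:=\max(1,g)\max(1,\|R\|_2).
$$

*Proof.* Expanding the product shows that

$$
X^{\rm free}=(1+\mathcal C^*M)M^{-1}(1+M\mathcal C). \tag{5.1}
$$

With $\Phi(N):=\mathcal S(MNM)$, we have $\|(M\mathcal C)^j\|^2=\|\Phi^j(I)\|_2$. For even hermitian $N$, equation (4.2) gives

$$
\Phi(N\oplus uI)=g^2u\Gamma\oplus\langle\Gamma RNR\rangle I. \tag{5.2}
$$

Hence $\Phi(I)$ and $\Phi^2(I)$ have norm at most $\kappa^2\mu^2$, and $\Phi^{j+2}(I)=\chi\Phi^j(I)$ for $j\ge1$. The Neumann series for $(1+M\mathcal C)^{-1}$ converges, with norm at most $3\kappa\mu/(1-\sqrt\chi)$. Since $\|M\|_2\le\mu$, the claim follows from (5.1). $\square$

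**Theorem 5.2.** *For every filter, $\|(L_I^{\rm free})^{-1}\|\le36\kappa^{15}/\omega^2$. If $\phi>\psi$, then*

$$
\|(L_S^{\rm free})^{-1}\|\le\frac{9\kappa^2}{\phi(\phi-\psi)^2}.
$$

*Proof.* For $L_S$, take

$$
M=S\oplus(-\phi^{-1}S_k). \tag{5.3}
$$

By (4.2) and $\langle\Theta\rangle=1$, we have $\mathcal S(M)=(-\Theta S)\oplus\phi S_k$. Thus $M^{-1}+\mathcal S(M)=\Delta^2S\oplus0$. Equation (3.1) gives $\chi=\psi^2/\phi^2$, and Lemma 5.1 applies with $\mu=1/\phi$.

For $L_I$, take $M=R\oplus(-gI)$ with $R:=(\Delta^2+g\Gamma)^{-1}$. The equation reduces to $\langle g\Gamma R\rangle=1$. The eigenvalues of $g\Gamma R$ are $go_j/(1+go_j)$, where the $o_j$ are the eigenvalues of $p(\Lambda^2)\Xi\,p(\Lambda^2)$. After ordering, the $o_j$ are within a factor $\kappa$ of the entries of $p(\Lambda^2)^2$. The normalization of $p$ therefore yields a solution $g\in[\kappa^{-1},\kappa]$, for which $\|R\|_2\le\kappa^2$.

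Multiplying $o$ by a factor in $[\kappa^{-2},\kappa^2]$ changes $o/(1+o)^2$ by a factor of at most $\kappa^2$. Consequently

$$
1-\chi=\frac1k\sum_j\frac{go_j}{(1+go_j)^2}\ge\frac{\omega}{\kappa^2},
$$

and Lemma 5.1 applies with $\mu\le\kappa^3$. $\square$

### 5.2. Positive density when $\phi<\psi$

The failure of Lemma 5.1 for (5.3) does not by itself close the gap, since the equation may have other hermitian solutions. The next theorem excludes them quantitatively.

**Theorem 5.3.** *Let $\delta>0$ and suppose that*

$$
\psi\ge\phi+\delta,\qquad \omega\ge\delta,\qquad \max(\phi,k/n)\ge\delta. \tag{5.4}
$$

*Then $c_0\le b(\eta)\le C_0$ for all $0<\eta\le1$, where $c_0,C_0>0$ depend only on $\delta$ and an upper bound for $\kappa$.*

*Proof.* Implied constants have the same dependence, and matrix errors are measured in $|\cdot|_F$. With the notation of (4.3), put

$$
g:=\sqrt{a^2+b^2},\qquad x:=a\phi,\qquad Y:=\Sigma R\Sigma,\qquad Z:=(xS-\mathrm ib\Xi)Y,
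$$

and write $\tilde N:=VNV^{-1}$. By (4.2), the equation in (F3) reads

$$
R^{-1}=(\Delta^2+x\Theta)S-\mathrm i(\eta+b\Gamma),\qquad
\langle\Xi Y\rangle=\mathrm i\Big(\frac b{g^2}-\eta\Big),\qquad
\phi\langle SY\rangle=\frac a{g^2}. \tag{5.5}
$$

It follows that

$$
\Theta Z+(\Delta^2S-\mathrm i\eta)Y=\Theta,\qquad \langle Z\rangle=1-b\eta. \tag{5.6}
$$

Since $\operatorname{Im}R=R(\eta+b\Gamma)R^*$, the second equation in (5.5) gives $\langle\Gamma R\Gamma R^*\rangle\le g^{-2}$. The left side equals $|V^{-*}YV^{-1}|_F^2$. Also $\tilde Z=(xS-\mathrm ib)V^{-*}YV^{-1}$. Therefore

$$
|V^{-*}YV^{-1}|_F\le\frac1g,\qquad |Y|_F\le\frac\kappa g,\qquad |\tilde Z|_F\le1,\qquad |Z|_F\le\kappa. \tag{5.7}
$$

As $Y$ is odd and $\operatorname{Im}Y\succeq0$, we also have $|\langle Y\rangle|\le\kappa\langle\Xi\operatorname{Im}Y\rangle\le\kappa/g$.

*An auxiliary inequality.* Let $E$ be a coordinate projector, and suppose that $EZ=D+F$ with $D=ED$ diagonal. We claim that

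$$
|\langle\Theta Z\rangle|\le\sqrt{1-\omega}+2\kappa|F|_F+\kappa|(I-E)\Theta|_F. \tag{5.8}
$$

Let $\mathcal P$ be the orthogonal projector onto $(\ker\tilde E)^\perp$. Then $\mathcal P\tilde E=\mathcal P$ and $\tilde D\mathcal P=\tilde D$, so $\mathcal P\tilde D$ has the eigenvalues of $D$. Schur's inequality gives

$$
|D|_F\le|\mathcal P\tilde D|_F=|\mathcal P(\tilde Z-\tilde F)|_F\le1+\kappa|F|_F .
$$

Writing $Z=D+F+(I-E)Z$ and applying Cauchy–Schwarz to each term proves (5.8).

*Step 1: $g$ is bounded above.* Assume $g\ge1$. Then $\langle SY\rangle=O(1/g)$. This follows from (5.5) if $\phi\ge\delta$, and from (5.7) if $k/n\ge\delta$. The trace of the first equation in (5.6) now gives $\langle\Theta Z\rangle=1+O(1/g)$.

Let $E$ select the indices with $q_j\ge g^{-1/2}$. By (5.6), $EZ=E+O(g^{-1/2})$, and $|(I-E)\Theta|_F\le g^{-1/4}$. Inequality (5.8) yields $1\le\sqrt{1-\omega}+O(g^{-1/4})$, so $g=O(1)$.

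*Step 2: $g$ is bounded below.* Let $E$ select the indices with $q_j>1-\omega/4$. From $\omega\le\omega/4+\langle(I-E)\Theta\rangle$ we obtain

$$
\frac{\operatorname{rank}E}{k}\le\frac{1-3\omega/4}{1-\omega/4}\le1-\frac\omega2 .
$$

By (5.6), $(I-E)Y=(I-E)(\Delta^2S-\mathrm i\eta)^{-1}\Theta(I-Z)$. This matrix has trace norm at most $4(1+\kappa)k/\omega$.

Splitting $Y=EY+(I-E)Y$ thus writes $\tilde Z=Z_1+Z_2$, where $Z_1$ has rank at most $(1-\omega/2)k$ and $Z_2$ has trace norm $O(gk)$. If $\mathcal P$ is the orthogonal projector onto the range of $Z_1$, then

$$
1-b\eta=\langle\mathcal P\tilde Z\rangle+\langle(I-\mathcal P)Z_2\rangle\le\sqrt{1-\omega/2}+O(g).
$$

Since $b\eta\le g$, this bounds $g$ from below.

*Step 3: $\tau:=b+\eta$ is bounded below.* Assume $\tau\le1$ and put $D_x:=I+(x-1)\Theta$. Equation (5.6) becomes

$$
D_xSY=\Theta+F_0,\qquad F_0:=\mathrm i(\eta+b\Theta\Xi)Y. \tag{5.9}
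$$

By Steps 1 and 2, both $|F_0|_F$ and $\langle F_0\rangle$ are $O(\tau)$. Moreover $Z=xSY+O(\tau)$ and $x\langle SY\rangle=a^2/g^2=1+O(\tau)$. Multiplying the trace of (5.9) by $x$ gives

$$
(x-1)\big(1-\langle\Theta Z\rangle\big)=O(\tau). \tag{5.10}
$$

Let $E$ select the indices with $|(D_x)_{jj}|\ge\sqrt\tau$. By (5.9), $EZ$ is within $O(\sqrt\tau)$ of a diagonal matrix supported on $E$, and $|(I-E)\Theta|_F=O(\sqrt\tau)$. Hence (5.8) gives $|\langle\Theta Z\rangle|\le\sqrt{1-\omega}+O(\sqrt\tau)$.

If $\tau$ is below a suitable constant, (5.10) forces $x=1+O(\tau)$, and then (5.9) gives $Y=S\Theta+O(\tau)$. Now $V^{-*}S\Theta V^{-1}=SP$ and $|x|\le g\phi$. By (5.7),

$$
\psi\le\frac1g+O(\tau)\le\frac{\phi}{|x|}+O(\tau)=\phi+O(\tau).
$$

In view of (5.4), there is a constant $c\in(0,1]$ with $b(\eta)+\eta\ge c$ for all $\eta\le1$.

Thus $b\ge c/2$ for $\eta\le c/2$. Since $b$ is the Poisson integral of a positive measure, $\eta b(\eta)$ is increasing, so $b\ge c^2/4$ for $c/2\le\eta\le1$. Step 1 gives the upper bound. $\square$

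### 5.3. The threshold

We can now answer the question of the introduction. Let $\mathcal N(\varepsilon)$ be the number of eigenvalues of $Q^*SQ$ in $[-\varepsilon,\varepsilon]$.

**Theorem 5.4.** *Let $H$ be definite, let $W$ be as in Section 2, and let $\varepsilon_*\le1$. With probability at least $1-2/n$, the following hold simultaneously for all filters of degree at most $d$.*

1. *If $\phi>\psi$ and the right side below is positive, then $p(H^2)W$ has rank $k$ and*
$$
\sigma_{\min}(Q^*SQ)\ge\frac{\phi(\phi-\psi)^2}{9\kappa^3}-C\varepsilon_* .
$$

2. *If (5.4) holds and $\varepsilon_*\le c_1$, then $p(H^2)W$ has rank $k$ and*
$$
c_1\varepsilon k\le\mathcal N(\varepsilon)\le C_1\varepsilon k\qquad\text{for all}\quad C_1k^{-1/5}\le\varepsilon\le1 .
$$

*The constants $c_1,C_1>0$ depend only on $\delta$ and an upper bound for $\kappa$. For a single filter fixed in advance, one may take $d=0$ in $\varepsilon_*$.*

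*Proof.* Work on the event of Lemma 4.2. The first part follows from Theorem 5.2 and Lemma 4.1(1).

For the second part, take $c_1$ small. Theorem 5.2 and Lemma 4.2 give $\|L_I^{-1}\|_2\le\rho=O(1)$ and $\|T\|_2\le\|L_I\|_2=O(1)$.

Let $(x_j,y_j)$ be orthonormal eigenvectors of $L_S$, with eigenvalues $\theta_j$. The probability measure $\nu:=\frac1k\sum_j\|y_j\|_2^2\,\delta_{\theta_j}$ satisfies

$$
\hat b(\eta)=\int\frac{\eta}{\theta^2+\eta^2}\,d\nu(\theta).
$$

This function changes by at most a factor two between consecutive dyadic values of $\eta$. Theorem 5.3 and Lemma 4.2 therefore give constants $c_2,C_2$ such that $c_2\le\hat b(\eta)\le C_2$ for $C_2k^{-1/5}\le\eta\le1$.

For $\eta\le\varepsilon$,

$$
\nu([-\varepsilon,\varepsilon])\le2\varepsilon\,\hat b(\varepsilon),\qquad
\hat b(\eta)\le\frac{\nu([-\varepsilon,\varepsilon])}{\eta}+\frac{2\eta}{\varepsilon}\,\hat b(\varepsilon).
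$$

Taking $\eta=c_2\varepsilon/(4C_2)$ shows that $\nu([-\varepsilon,\varepsilon])$ is comparable to $\varepsilon$, provided $\varepsilon\le1$ exceeds a constant multiple of $k^{-1/5}$.

To remove the weights, note that $\|\Delta^2x_j\|_2\le|\theta_j|+\|T\|_2\|y_j\|_2$. Hence

$$
\rho^{-1}\le\|L_I(x_j,y_j)\|_2\le3|\theta_j|+2\|T\|_2\|y_j\|_2 .
$$

So $\|y_j\|_2$ is bounded below whenever $|\theta_j|\le1/(6\rho)$. For $\varepsilon$ below a small constant, the number of eigenvalues of $L_S$ in $[-\varepsilon,\varepsilon]$ is thus comparable to $\varepsilon k$. Parts 2 and 3 of Lemma 4.1 transfer this count to $Q^*SQ$. Larger $\varepsilon$ are covered by monotonicity and $\mathcal N\le k$. $\square$

The two regimes have the following consequences for the eigensolver.

**Corollary 5.5.** *On the same event, the following hold.*

1. *If $\omega\ge\beta^2+4\gamma^2+\delta$ with $\delta>0$, then $\sigma_{\min}(Q^*SQ)\ge\delta^3/(72\kappa^3)-C\varepsilon_*$.*
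2. *Under the hypotheses of Theorem 5.4(2), let $1<t\le k^{1/5}/(C_1\operatorname{cond}(H))$. The number of Ritz values of modulus at least $t\|H\|_2$ lies between $c_1k/(t\operatorname{cond}(H))$ and $C_1k/t$.*

*Proof.* By Theorem 3.1 and $\phi^2\ge1-4\gamma^2$,

$$
(1-\beta^2)(\phi^2-\psi^2)\ge\omega-\beta^2-4\gamma^2\ge\delta .
$$

Thus $\phi\ge\phi-\psi\ge\delta/2$, which proves the first claim.

The Ritz values are the eigenvalues of $(Q^*SHQ)^{1/2}(Q^*SQ)^{-1}(Q^*SHQ)^{1/2}$, with the singular case obtained as a limit. Their $j$th largest modulus therefore lies between $\lambda_{\min}(SH)/\varsigma_j$ and $\|H\|_2/\varsigma_j$. The count lies between $\mathcal N(1/(t\operatorname{cond}(H)))$ and $\mathcal N(1/t)$. $\square$

In particular, when $\operatorname{cond}(H)$ is bounded and $k$ is large, a fixed fraction of all Ritz values is spurious in the second regime.

**Remark 5.6 (unscaled start).** We always have $\psi^2\ge\langle\Theta^2\rangle\ge k/n$. The choice $\gamma=1$ gives $\phi=0$, so it falls under (5.4) whenever $k/n$ and $\omega$ are bounded below. This makes precise the warning in [1, Section 4.6].

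**Remark 5.7 (weak coupling).** For $\gamma=10^{-3}$, the term $4\gamma^2$ in Corollary 5.5 is negligible unless $\beta$ is equally small. By Lemma 3.2, the remaining condition can be checked from the filter values near index $\texttt{nevex}$. It places no limit on how strongly the lowest eigenvectors are amplified.

### 5.4. The norm of the dual basis

In the first regime, the size of the dual basis has an exact limit. Put $\zeta:=|p(H^2)(I+p(H^2)^2)^{-1}|_F$.

**Theorem 5.8.** *Consider a sequence of problems with $k\to\infty$ and filters fixed in advance. Suppose that $\kappa$ is bounded, and that $k/n$ and $\phi-\psi$ are bounded below by a positive constant. Then, in probability,*

$$
\frac1k\|Q_{\mathcal L}\|_F^2-\Big(\psi^2+\frac{\zeta^4}{\phi^2-\psi^2}\Big)\longrightarrow0 .
$$

*Proof.* Let $N:=\Delta\Xi\Delta\oplus0$. By (4.1), $|I-\Pi|_F^2=\langle NL_S^{-1}NL_S^{-1}\rangle$.

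For real $s\ne0$, define $F(s):=\langle N(L_S+sN-\mathrm is^2)^{-1}\rangle$. With probability tending to one, $\|L_S^{-1}\|_2=O(1)$. Since $n=O(k)$, a resolvent expansion for small $s$ gives

$$
|I-\Pi|_F^2=\frac{F(-s)-F(s)}{2s}+O(|s|).
$$

The same expansion holds in the free model. For fixed $s$, (F2) and Gaussian concentration show that $F(\pm s)$ differ from their free counterparts by $o(1)$ in probability. Letting $k\to\infty$ and then $s\to0$, we may replace $L_S$ by $L_S^{\rm free}$.

Take $M$ from (5.3). The factor $(1+\mathcal C^*M)^{-1}$ fixes the vacuum sector, and distinct powers of $M\mathcal C$ map that sector to orthogonal subspaces. Hence (5.1) gives

$$
\mathbb E_0\big[(L_S^{\rm free})^{-1}N(L_S^{\rm free})^{-1}\big]=\sum_{j\ge0}M\Phi^j(N)M .
$$

By (5.2) and (3.1), the odd powers have zero upper block, and

$$
\Phi^{2j}(N)=\zeta^2\phi^{-2}(\psi/\phi)^{2j-2}\,\Gamma\oplus0\qquad(j\ge1).
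$$

Taking the trace against $N$ and summing yields

$$
|I-\Pi|_F^2=|I-P|_F^2+\frac{\zeta^4}{\phi^2-\psi^2}+o(1).
$$

Finally, $\operatorname{tr}\Pi=\operatorname{tr}P=k$ and $\|\Pi\|_F=\|Q_{\mathcal L}\|_F$. $\square$

**Remark 5.9 (hermitian case).** If $B=0$ and $\gamma=0$, then $\phi=1$, $\psi^2=1-\omega$ and $\zeta^2=\omega$. The threshold is never reached, and the limit equals $1$, as it must for an orthogonal projection.

## 6. An exactly solvable test family

It remains to show that Chebyshev iteration can cross the threshold from a good start. Let $\lambda_j^2=1+hj/m$ with $h>0$, let $J$ be the $m\times m$ reversal matrix, and take $H=V\Lambda V^{-1}$ with

$$
V=\begin{bmatrix}\cosh r\,I&\sinh r\,J\\ \sinh r\,J&\cosh r\,I\end{bmatrix},\qquad r\ge0 .
$$

With $\Lambda_+:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, this definite Hamiltonian has blocks

$$
A=\cosh^2r\,\Lambda_++\sinh^2r\,J\Lambda_+J,\qquad B=-\cosh r\sinh r\,(\Lambda_+J+J\Lambda_+).
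$$

In particular, $\beta\to\tanh2r$ as $h\to0$.

Let $k/n\to\alpha\in(0,1/2)$ and fix $x_0\in(\alpha,1)$. Let $f(x)=p_0(1+hx)$ be a fixed nonconstant Chebyshev polynomial for the interval $[x_0,1]$, signed to be positive on $[0,x_0]$. After $s$ iterations the filter is $p_0^s$. Put $\varrho:=-\alpha f'(\alpha)/f(\alpha)>0$.

**Theorem 6.1.** *Fix $\vartheta\in(0,1)$. Let $\gamma^2+r^2>0$ be sufficiently small in terms of $\vartheta$, $\alpha$ and $f$, and set*

$$
s_*:=\frac{1}{8\varrho(\gamma^2+r^2)} .
$$

*For each fixed $s$, the following hold with probability tending to one as $m\to\infty$. If $s\le(1-\vartheta)s_*$, then $\sigma_{\min}(Q^*SQ)$ stays bounded away from zero. If $s\ge(1+\vartheta)s_*$, then a fraction of the Ritz values bounded away from zero is spurious.*

*Proof.* As $m\to\infty$, the $q_j$ sample the profile $q=tf^{2s}/(1+tf^{2s})$, with $t$ determined by $\int_0^1q=\alpha$. Put

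$$
\omega_s:=\frac1\alpha\int_0^1q(1-q)\,dx>0,\qquad e_s:=\frac1\alpha\int_0^1q(x)q(1-x)\,dx .
$$

With $\Theta_+:=\operatorname{diag}(q_1,\dots,q_m)$, we have $P_{12}=\cosh r\sinh r\,(J\Theta_+-\Theta_+J)$. Hence $\omega\to\omega_s$, and Theorem 3.1 gives

$$
\frac{\phi^2-\psi^2}{\cosh^22r}\longrightarrow\omega_s+e_s\tanh^22r-\Big(1-\frac{\phi^2}{\cosh^22r}\Big). \tag{6.1}
$$

The function $f$ decreases strictly on $[0,x_0]$, and $|f|\le f(x_0)$ on $[x_0,1]$. As $s\to\infty$, the condition $\int q=\alpha$ forces the point where $q=1/2$ to tend to $\alpha$. Outside any fixed neighborhood of $\alpha$, the profile therefore converges exponentially to the indicator of $[0,\alpha]$. Since $\alpha<1/2$, $e_s$ is exponentially small. Near $\alpha$ we integrate $q'=2s(f'/f)q(1-q)$ and obtain $\omega_s\sim1/(2\varrho s)$.

The last term of (6.1) is $4(\gamma^2+r^2)(1+o(1))$ as $\gamma,r\to0$, while $\omega_s$ and $e_s$ do not depend on $\gamma$, $r$ or $h$. For small $\gamma^2+r^2$, the limit (6.1) is thus positive for all $s\le(1-\vartheta)s_*$ and negative for all $s\ge(1+\vartheta)s_*$. Both $\kappa$ and $\operatorname{cond}(H)$ are bounded in $m$, so Theorem 5.4 and Corollary 5.5 apply. $\square$

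Even the exactly $S$-positive start $\gamma=0$ therefore degenerates under an arbitrarily weak coupling. As $h,r,\gamma\to0$, the transition occurs at $\omega=(1+o(1))(\beta^2+4\gamma^2)$. Neither coefficient in Corollary 5.5(1) can be lowered.

## 7. Conclusion

An $S$-positive start protects the oblique Rayleigh–Ritz step up to a definite amount of filtering. Under the hypotheses of Theorem 5.4, the outcome is decided by the sign of

$$
\phi^2-\psi^2=\omega-\frac{4\gamma^2}{(1+\gamma^2)^2}-\frac4k\|P_{12}\|_F^2 .
$$

The width of the filter must exceed the sum of a loss due to the start and a loss due to the coupling. Further iterations can narrow the filter until this fails, so the process that makes the subspace converge can also make its metric degenerate.

The degeneracy concerns the dual basis and the largest Ritz values, which ChASE uses to update its filtering interval. It does not imply that the wanted Ritz values stop converging. The constants in Theorem 5.4 are not explicit, so the theorem does not certify a run of a given size. Locking and column-dependent degrees remain to be analyzed.
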